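\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{The Differential Entropy of Fractional Gaussian Noise Is Concave in the Hurst Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Plots of the differential entropy of Fractional Gaussian Noise (FGN) against the Hurst parameter $H$ show a single arch with its top at $H=1/2$. The covariance determinants behind these plots have no known closed form. Can the shape be proved?

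We show that, at fixed variance, the joint entropy of any $n\ge2$ consecutive samples of FGN is a strictly concave function of $H\in(0,1)$, and that so is the entropy rate. This settles, in a stronger form, a monotonicity conjecture of Malyarenko, Mishura, Ralchenko and Shklyar. For $H\le1/2$ the proof uses random spanning trees and allows arbitrary sampling times. For $H>1/2$ it rests on a second theorem, conjectured by Mishura, Ralchenko and Schilling: all coefficients of the best one-step predictor from consecutive past values are positive. We also prove the inequality observed numerically by Feutrill and Roughan: at equal variance and equal $H\ne1/2$, ARFIMA(0,d,0) has a larger entropy rate than FGN. Finally, for $H\ge1/2$ we show that the covariance eigenvalues of FGN are ordered by majorisation, which orders its channel capacities and distortion--rate functions.
\end{abstract}

\section{Introduction}

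Fractional Gaussian Noise (FGN) is the basic model of long range dependence (LRD), and is used for river flows, network traffic and financial series (see \citealp{beran1994}). Apart from scale it has one parameter, the Hurst parameter $H$, which is usually described as the strength of its memory. If that description is right, then moving $H$ away from $1/2$ should always make the process easier to predict, and so lower its entropy.

\citet{feutrill2021} asked how the degree of correlation affects the differential entropy rate, and plotted the rate against $H$ for FGN and for the fractionally integrated process ARFIMA(0,d,0). Each curve has a single peak, and the ARFIMA curve appears to lie above the other. They took this as evidence that ARFIMA solves a maximum entropy problem, as autoregressions do in Burg's theorem. That the global maximum is at $H=1/2$ follows from Hadamard's inequality. To our knowledge, the shape of the FGN curve and the order of the two curves have remained numerical observations.

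Later work has produced two precise conjectures. \citet{malyarenko2023} conjectured that the entropy of $n$ consecutive samples of FGN increases up to $H=1/2$ and then decreases, and proved this for $n=2$ and $3$. \citet{mishura2022} conjectured, from small cases and computation, that for $H>1/2$ all coefficients of the best one-step predictor are positive. \citet{chigansky2025} found the behaviour of the prediction error and the partial correlations as $n\to\infty$, but such asymptotics do not decide either conjecture. Nor can one simply compare correlations. At lags of two or more, the correlation tends to zero at both ends of the range $0<H<1/2$.

This paper proves both conjectures, and strengthens the first. Our main result, Theorem~\ref{thm:main}, is that at fixed variance the entropy of $n\ge2$ consecutive samples is \emph{strictly concave} on the whole range $0<H<1$, as is the entropy rate. In addition, the conditional entropy of a sample given any positive number of its immediate predecessors is strictly monotone on each side of $1/2$.

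The two sides need different arguments. For $H\le1/2$, the variances of fractional Brownian increments are the effective resistances of an electrical network. A random spanning tree of that network gives a supporting line to the entropy, for any choice of sampling times. For $H>1/2$ and equally spaced samples, we deduce concavity from the positivity of the predictor (Theorem~\ref{thm:positive}). We reduce that positivity, for all $n$ at once, to a single inequality between the first two cepstral coefficients, and prove the inequality with a sum rule.

We then show that each model maximises entropy under suitable one-sided constraints on second moments (Theorem~\ref{thm:maxent}). It follows that ARFIMA(0,d,0) has strictly more entropy than FGN with the same variance and the same $H\neq1/2$ (Theorem~\ref{thm:compare}). Finally, for $H\ge1/2$, we show that raising $H$ can only increase the capacity of a channel with additive FGN, and can only decrease the distortion with which FGN is compressed at a given rate (Section~\ref{sec:coding}).

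\section{Background}

\subsection{Long range dependence}

All stationary processes below have mean zero and variance one. A different variance only adds a constant to each entropy. We use the abbreviations
\[
s=2H,\qquad d=H-\tfrac12,\qquad y=|1-e^{i\lambda}|^2=2-2\cos\lambda ,
\]
and normalise spectral densities so that $\rho(k)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)e^{ik\lambda}\,d\lambda$.

\begin{definition}
For $0<H<1$, fractional Brownian motion is the centred Gaussian process $B$ with $B(0)=0$ and $\Var(B(t)-B(t'))=|t-t'|^s$. Fractional Gaussian Noise is the sequence $X_k=B(k)-B(k-1)$.
\end{definition}

The autocorrelation of FGN is $\rho(k)=\frac12(|k+1|^s-2|k|^s+|k-1|^s)$, which has the sign of $d$ for $k\ne0$. The process is LRD when $H>1/2$. With $C=\Gamma(1+s)\sin(\pi H)$, its spectral density is \citep{beran1994}
\begin{equation}\label{eq:f}
f(\lambda)=C\,y\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-s}=C\,y^{-d}\,w(\lambda),
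\end{equation}
where
\[
w(\lambda)=\sum_{j\in\mathbb Z}m_j(\lambda)^{1+d},\qquad m_j(\lambda)=\frac{y}{(\lambda+2\pi j)^2}.
\]
The case $H=1/2$ shows that $\sum_j m_j(\lambda)=1$. Also $w(\lambda)\to1$ as $\lambda\to0$.

\begin{definition}
For $|d|<1/2$, ARFIMA(0,d,0) is the stationary Gaussian process with spectral density $f_A(\lambda)=\sigma_\epsilon^2\,y^{-d}$, where $\sigma_\epsilon^2=\Gamma(1-d)^2/\Gamma(1-2d)$.
\end{definition}

Its autocorrelation is $\rho_A(k)=\prod_{j=1}^k(j-1+d)/(j-d)$ \citep{hosking1981}. For a stationary process, let $v(k)$ be the variance of a sum of $k$ consecutive terms, and let
\[
D(k)=v(k+1)-v(k)=1+2\sum_{j=1}^k\rho(j),\qquad k\ge0.
\]
For FGN and ARFIMA respectively,
\begin{equation}\label{eq:D}
D(k)=(k+1)^s-k^s,\qquad D_A(k)=\prod_{j=1}^k\frac{j+d}{j-d},
\end{equation}
the second by induction on $k$. In particular $v_A(k)/k^s$ has a positive finite limit.

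\subsection{Entropy rate and prediction}

A Gaussian vector in $\mathbb R^n$ with covariance matrix $K$ has differential entropy $\frac12\log((2\pi e)^n\det K)$.

\begin{definition}
The block entropy of FGN is $h_n(H)=h(X_1,\dots,X_n)$, and its entropy rate is $h_\infty(H)=\lim_{n\to\infty} h_n(H)/n$.
\end{definition}

Let $\sum_{j=1}^n\phi_{n,j}X_{n+1-j}$ be the best predictor of $X_{n+1}$ from $X_1,\dots,X_n$. Let $V_n$ be its error variance, with $V_0=1$. Then
\begin{equation}\label{eq:chain}
h(X_{n+1}\mid X_n,\dots,X_1)=\tfrac12\log(2\pi eV_n),\qquad h_n=\sum_{m=0}^{n-1}\tfrac12\log(2\pi eV_m).
\end{equation}
The conditional entropies decrease to $h_\infty$, which is given by Kolmogorov's formula
\begin{equation}\label{eq:kolmogorov}
h_\infty=\frac12\log(2\pi e)+\frac1{4\pi}\int_{-\pi}^{\pi}\log f(\lambda)\,d\lambda .
\end{equation}
For any stationary process with a spectral density, the predictor satisfies the normal equations and the Durbin--Levinson recursion \citep{brockwell1991}: for $1\le j\le n$,
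\begin{equation}\label{eq:normal}
\rho(j)=\sum_{i=1}^n\phi_{n,i}\,\rho(j-i),\qquad \phi_{n+1,j}=\phi_{n,j}-\alpha\,\phi_{n,n+1-j},
\end{equation}
where $\alpha=\phi_{n+1,n+1}\in(-1,1)$.

We need one result from complex analysis.

\begin{theorem}[Nevanlinna representation, see \citealp{donoghue1974}]\label{thm:nev}
Let $\Phi$ be holomorphic on the upper half plane, with $\im\Phi\ge0$. Then
\[
\Phi(z)=a+bz+\int_{\mathbb R}\Big(\frac1{\tau-z}-\frac{\tau}{1+\tau^2}\Big)\,d\mu(\tau),
\]
where $a$ is real, $b\ge0$ and $\mu$ is a positive measure. The measure vanishes on any open interval across which $\Phi$ continues analytically with real values. If $\im\Phi$ is bounded, then $b=0$ and $\mu$ has density $\pi^{-1}\im\Phi(\tau+i0)$.
\end{theorem}

\section{Entropy function for negatively correlated processes}\label{sec:negative}

In this section the sampling times are arbitrary. Let $Z_0,\dots,Z_n$ be centred and jointly Gaussian, and suppose that their $n$ increments have a nonsingular covariance matrix $K$. For a pair $e=\{i<j\}$, let $\chi_e\in\mathbb R^n$ be the indicator of $\{i+1,\dots,j\}$, and put
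\[
R_e=\chi_e^TK\chi_e=\Var(Z_j-Z_i).
\]
For $g\in\mathbb R^{n+1}$ with increment vector $\Delta g$, put $N(g)=(\Delta g)^TK^{-1}\Delta g$. Adding a constant to $g$ does not change $N(g)$, so there are unique numbers $c_e$ such that
\[
N(g)=\sum_{i<j}c_{ij}(g_i-g_j)^2,\qquad\text{that is,}\qquad K^{-1}=\sum_ec_e\chi_e\chi_e^T .
\]

\begin{definition}
The vector $(Z_0,\dots,Z_n)$ is \emph{resistive} if $c_e\ge0$ for every pair $e$.
\end{definition}

In that case the $R_e$ are the effective resistances of the network with conductances $c_e$ (see \citealp{lyons2016}). The next lemma is an instance of the standard fact that the restriction of a Dirichlet form to a subset is again a Dirichlet form.

\begin{lemma}\label{lem:resistive}
\begin{enumerate}
\item[(i)] If $d<0$, the partial sums of ARFIMA(0,d,0) at any integer times $t_0<\dots<t_n$ are resistive.
\item[(ii)] If $d>0$, the inverse covariance matrix of any block of ARFIMA(0,d,0) has nonpositive off-diagonal entries.
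\item[(iii)] If $H\le1/2$, then $(B(t_0),\dots,B(t_n))$ is resistive for any real $t_0<\dots<t_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<a<1$. We have $y^a=\frac{a}{\Gamma(1-a)}\int_0^\infty(1-e^{-ry})r^{-1-a}\,dr$. The function $e^{-ry}=e^{-2r}\exp(re^{i\lambda})\exp(re^{-i\lambda})$ has positive Fourier coefficients with sum one. Hence
\begin{equation}\label{eq:kappa}
y^a=\sum_{k\ge1}\kappa_k\,|1-e^{ik\lambda}|^2,\qquad \kappa_k=\kappa_k(a)>0 .
\end{equation}
For finitely supported $g:\mathbb Z\to\mathbb R$ with Fourier series $\hat g$, it follows that
\[
\mathcal E(g):=\frac1{2\pi\sigma_\epsilon^2}\int_{-\pi}^\pi|\hat g|^2y^a\,d\lambda=\sigma_\epsilon^{-2}\sum_{i<j}\kappa_{j-i}(g_i-g_j)^2 .
\]

(i) Take $a=1+d$, and let $S_k$ be the partial sums. Let $\beta$ be supported on the sampling times and have sum zero. Trigonometric polynomials are dense in $L^2(y^a\,d\lambda)$, which contains $\hat\beta y^{-a}$. So
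\[
\Var\Big(\sum_k\beta_kS_k\Big)=\frac{\sigma_\epsilon^2}{2\pi}\int_{-\pi}^\pi|\hat\beta|^2y^{-a}\,d\lambda=\sup_g\Big(2\sum_k\beta_kg_k-\mathcal E(g)\Big).
\]
Consider the infimum of $\mathcal E(g)$ over those $g$ that equal $g'$ plus a constant at the sampling times. This is a nonnegative quadratic form in $g'$, and by the last display it has the same Legendre transform as $N$. It therefore equals $N(g')$.

If $g$ equals $g'+c$ at the sampling times, then $|g-c|-|c|$ is finitely supported, equals $|g'|-|c|$ there, and has no larger value of $\mathcal E$. Thus $N(|g'|)\le N(g')$. Taking $g'$ to be the difference of two coordinate vectors gives
\[
4c_{ij}=N(\delta_i-\delta_j)-N(\delta_i+\delta_j)\ge0 .
\]

(ii) Repeat the argument with $a=d$, with the process in place of its partial sums, with no condition on the sum of $\beta$, and with $c=0$.

(iii) For $H=1/2$ the matrix $K$ is diagonal and the claim is clear. For $H<1/2$, apply (i) at the times $\lfloor Mt_i\rfloor$ and let $M\to\infty$. Since $v_A(k)/k^s$ has a positive limit, the rescaled covariance matrices converge to that of the increments of $B$. This matrix is nonsingular, so the rescaled $c_e$ converge too.
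\end{proof}

The following inequality is Ball's determinant lemma for the Brascamp--Lieb inequality (see \citealp{barthe1998}), written for a network.

\begin{lemma}\label{lem:tree}
Let $Z$ be resistive and put $\mu_e=c_eR_e$. For any positive definite $n\times n$ matrix $\tilde K$, with $\tilde R_e=\chi_e^T\tilde K\chi_e$,
\[
\log\det\tilde K\le\log\det K+\sum_e\mu_e\log\frac{\tilde R_e}{R_e}.
\]
\end{lemma}

\begin{proof}
The matrix $M=\sum_e(\mu_e/\tilde R_e)\chi_e\chi_e^T$ is positive definite, and
\[
\tr(M\tilde K)=\sum_e\mu_e=\tr(K^{-1}K)=n .
\]
By the inequality of arithmetic and geometric means, $\det M\det\tilde K\le1$.

For a set $T$ of $n$ pairs, put $P(T)=\det K\cdot\det(\chi_e:e\in T)^2\prod_{e\in T}c_e$. By the Cauchy--Binet formula, $P$ is a probability distribution. It is the law of the weighted random spanning tree. Its marginals are
\[
P(e\in T)=c_e\frac{\partial}{\partial c_e}\log\det K^{-1}=\mu_e .
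\]
Cauchy--Binet again, followed by Jensen's inequality, gives
\[
\frac{\det K}{\det\tilde K}\ge\det M\det K=\sum_TP(T)\prod_{e\in T}\frac{R_e}{\tilde R_e}\ge\prod_e\Big(\frac{R_e}{\tilde R_e}\Big)^{\mu_e}.\qedhere
\]
\end{proof}

For fractional Brownian motion each $\log R_e$ is linear in $H$, and this is what makes the lemma useful here.

\begin{theorem}\label{thm:negative}
Let $n\ge2$ and $t_0<\dots<t_n$, and consider the normalised increments $(B(t_i)-B(t_{i-1}))/(t_i-t_{i-1})^H$, $1\le i\le n$. On the range $0<H\le1/2$:
\begin{enumerate}
\item[(i)] their joint entropy is strictly concave in $H$;
\item[(ii)] the conditional variance of the last, given the others, is strictly increasing in $H$ and greater than $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $|e|=t_j-t_i$ for $e=\{i<j\}$. By Lemmas~\ref{lem:resistive} and~\ref{lem:tree}, for $H\le1/2$ and every $H'\in(0,1)$,
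\[
\tfrac12\log\det K(H')\le\tfrac12\log\det K(H)+(H'-H)\sum_e\mu_e(H)\log|e| .
\]
Normalising the increments adds a linear function of $H$. So the entropy has a supporting line from above at every point of $(0,1/2]$, and is concave there. It is real analytic on $(0,1)$. It has a strict maximum at $1/2$ by Hadamard's inequality, because adjacent increments are correlated for every other $H$. Hence it is not affine on any interval, and the concavity is strict.

(ii) By scaling, assume that $t_n-t_{n-1}=1$, and put $\ell_j=t_n-t_j\ge1$ for $j<n$. The conditional variance $V(s)$ is the minimum, over $p_0+\dots+p_{n-1}=1$, of
\begin{equation}\label{eq:Q}
Q_s(p)=\Var\Big(B(t_n)-\sum_{j<n}p_jB(t_j)\Big)=\sum_{j<n}p_j\,\ell_j^s\Big(1-\sum_{j<k<n}p_k\Big(\frac{t_k-t_j}{\ell_j}\Big)^s\Big).
\end{equation}
The increments have density proportional to $e^{-N/2}$, so the minimiser is $p_j=c_{jn}/\sum_{i<n}c_{in}$. For $s\le1$ these weights are nonnegative. With them held fixed, every summand of \eqref{eq:Q} is a product of nonnegative, nondecreasing functions of the exponent. Thus, for $0<s'<s\le1$,
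\[
V(s')\le Q_{s'}(p)\le Q_s(p)=V(s).
\]
The function $V$ is analytic and not constant, so the increase is strict. In the same way, $V(s)\ge Q_0(p)=\frac12(1+\sum_jp_j^2)>\frac12$.
\end{proof}

\begin{remark}
The proof of (i) identifies the derivative. For $H\le1/2$, the derivative in $H$ of the entropy of the unnormalised increments is the expectation of $\sum_{e\in T}\log|e|$ over the random spanning tree.
\end{remark}

\section{Prediction coefficients for Long Range Dependent Fractional Gaussian Noise}\label{sec:positive}

When $H>1/2$ some conductances are negative, and the argument above is not available. Its replacement is the following result. Throughout this section $1<s<2$, so that $0<d<1/2$.

\begin{theorem}\label{thm:positive}
For FGN with $1/2<H<1$, we have $\phi_{n,j}>\phi_{n+1,j}>0$ for all $1\le j\le n$.
\end{theorem}

We first treat the infinite past. Define the cepstral coefficients $b_k$, the outer function $\Psi$ and the autoregressive coefficients $\phi_k$ by
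\[
b_k=\frac1{2\pi}\int_{-\pi}^\pi\log f(\lambda)\cos k\lambda\,d\lambda,\qquad
\Psi(z)=\exp\sum_{k\ge1}b_kz^k,\qquad \frac1{\Psi(z)}=1-\sum_{k\ge1}\phi_kz^k .
\]

\subsection{Factorisation of the spectral density}

The number $\theta$ and the phase $\xi$ in the next lemma come from the analytic continuation of $f$. They appear, in other notation, in \citet[Section 3]{chigansky2025}. We give a direct derivation, and add the two bounds and the sum rule \eqref{eq:sumrule} that we need.

\begin{lemma}\label{lem:factor}
There are a number $\theta\in(0,1/6)$ and a continuous function $\xi:(0,1)\to(0,1)$, with $\xi(x)\ge d$ for $x\ge1/36$, such that
\begin{align}
b_k&=\int_0^1\xi(x)x^{k-1}\,dx-\frac{(-\theta)^k}{k},\qquad k\ge1,\label{eq:cepstrum}\\
-\frac14\log w(\pi)&=\artanh\theta+\int_0^1\frac{\xi(x)-d}{1-x^2}\,dx .\label{eq:sumrule}
\end{align}
\end{lemma}

\begin{proof}
We use three linked variables: $u>0$, $x=e^{-u}$ and $\tau=2\cosh u-2$. The Poisson kernel can be written as
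\begin{equation}\label{eq:poisson}
\sum_{k\in\mathbb Z}e^{-u|k|}e^{ik\lambda}=\frac{2\sinh u}{\tau+y}.
\end{equation}

\emph{Step 1: an integral representation.} For $1<s<2$ we have $\Gamma(-s)>0$ and
\[
|k|^s=\frac1{\Gamma(-s)}\int_0^\infty\big(e^{-u|k|}-1+u|k|\big)u^{-1-s}\,du .
\]
By \eqref{eq:poisson}, half the second difference in $k$ of the bracket has Fourier series $u-y\sinh u/(\tau+y)$. For $0\le y\le4$ this is at least $u-2\tanh(u/2)>0$. The theorems of Tonelli and Fubini now give $f(\lambda)=F(y)$, where
\[
F(y)=\frac1{\Gamma(-s)}\int_0^\infty\Big(u-\frac{y\sinh u}{\tau+y}\Big)u^{-1-s}\,du .
\]
The bracket here is $O(u^3)$ at zero and $O(u)$ at infinity, locally uniformly for $y\in\mathbb C\setminus(-\infty,0]$. So $F$ is holomorphic on that domain.

On $(0,\infty)$ the function $F$ is strictly decreasing. Moreover $F(4)>0$, and $F(y)\to-\infty$ as $y\to\infty$ by monotone convergence. Hence $F$ has one positive zero, which we write as $y_0=2+\theta+1/\theta$ with $0<\theta<1$. Subtracting $F(y_0)=0$ gives
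\[
G(y):=\frac{F(y)}{y_0-y}=\frac1{\Gamma(-s)}\int_0^\infty\frac{\tau\sinh u}{(\tau+y)(\tau+y_0)}\,u^{-1-s}\,du .
\]
Thus $G>0$ on $(0,\infty)$, and $-\pi<\arg G<0$ on the upper half plane. Apply Theorem~\ref{thm:nev} to $-\log G$, and note that $y_0-y=|1+\theta e^{i\lambda}|^2/\theta$ for real $\lambda$. We obtain
\begin{equation}\label{eq:logf}
\log f(\lambda)=\text{const}+\log|1+\theta e^{i\lambda}|^2+\int_0^\infty\xi(x)\Big(\frac1{\tau+y}-\frac1{\tau+1}\Big)d\tau ,
\end{equation}
where $\pi\xi(x)=-\arg G(-\tau+i0)=-\arg F(-\tau+i0)$.

\emph{Step 2: the bounds.} If $0<\re\lambda<2\pi$, then $y=2-2\cos\lambda$ avoids $(-\infty,0]$. On this strip, analytic continuation of \eqref{eq:f} gives
\begin{equation}\label{eq:strip}
F(y)=C\,y\sum_{j\ge0}\Big((2\pi j+\lambda)^{-1-s}+(2\pi(j+1)-\lambda)^{-1-s}\Big).
\end{equation}
Because $1+s<3$, for $a>0$ we have
\begin{equation}\label{eq:sector}
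\re\,(a+iu)^{-1-s}>0\qquad\text{whenever }0\le u\le a/\sqrt3 .
\end{equation}
At $\lambda=\pi+iu$ we have $y=2+2\cosh u$ and
\[
F(y)=2Cy\sum_{j\ge0}\re\big((2j+1)\pi+iu\big)^{-1-s}.
\]
By \eqref{eq:sector} this is positive for $u\le\pi/\sqrt3$. Therefore $\theta<e^{-\pi/\sqrt3}<1/6$.

Next let $\lambda\to iu$ from inside the strip, so that $y\to-\tau$ from above. Since $(iu)^{-1-s}=-u^{-1-s}e^{-i\pi d}$, equation \eqref{eq:strip} gives
\[
F(-\tau+i0)=C\tau\Big(u^{-1-s}e^{-i\pi d}-2\sum_{j\ge1}\re\,(2\pi j+iu)^{-1-s}\Big).
\]
The imaginary part is negative, so $\xi$ is continuous with values in $(0,1)$. For $u\le2\pi/\sqrt3$ the sum is positive by \eqref{eq:sector}, and then $\xi\ge d$. This range of $u$ covers all $x\ge1/36$.

\emph{Step 3: the identities.} By \eqref{eq:poisson}, the $k$th Fourier coefficient of $1/(\tau+y)$ is $x^k/(2\sinh u)$, and $d\tau=2\sinh u\,du$. Taking Fourier coefficients in \eqref{eq:logf} gives \eqref{eq:cepstrum}. Fubini's theorem applies because the integral of the absolute value of the integrand is at most $|\log y|$.

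If $\xi$ is replaced by the constant $d$, the integral in \eqref{eq:logf} equals $-d\log y$. So, by \eqref{eq:f},
\[
\log\frac{w(\lambda)}{w(\pi)}=\log\frac{|1+\theta e^{i\lambda}|^2}{(1-\theta)^2}+\int_0^\infty(\xi(x)-d)\Big(\frac1{\tau+y}-\frac1{\tau+4}\Big)d\tau .
\]
Let $\lambda\to0$. Monotone convergence applies where $x\ge1/36$, and dominated convergence applies elsewhere. The change of variable from $\tau$ to $x$ turns $4\,d\tau/(\tau(\tau+4))$ into $4\,dx/(1-x^2)$, and we arrive at \eqref{eq:sumrule}.
\end{proof}

\subsection{The infinite past}

The term in $\theta$ in \eqref{eq:cepstrum} alternates in sign, and it is the only obstacle to positivity. It does the most damage at lag two. The sum rule lets us control it there without evaluating $\theta$ or $\xi$.

\begin{lemma}\label{lem:two}
We have $\phi_2=b_2-\frac12b_1^2>0$.
\end{lemma}

\begin{proof}
The formula for $\phi_2$ comes from expanding $1/\Psi$. Put $L=-\frac14\log w(\pi)$. The function $\xi-d$ is nonnegative on $[1/36,1)$, and is at least $-d$ on $(0,1/36)$. From \eqref{eq:cepstrum}, \eqref{eq:sumrule} and $\theta\le\artanh\theta$, we get
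\begin{align*}
0<b_1&\le d+L-\int_0^1(\xi(x)-d)\frac{x^2}{1-x^2}\,dx\le d+L+10^{-5}d,\\
b_2&\ge\frac d2-d\int_0^{1/36}x\,dx-\frac{\theta^2}2\ge0.499\,d-\frac{\theta^2}2,\\
\theta&\le L+d\int_0^{1/36}\frac{dx}{1-x^2}\le L+0.028\,d .
\end{align*}
It remains to bound $L$. Recall that $w(\pi)=\sum_{j\in\mathbb Z}m_j^{1+d}$, where the numbers $m_j=4/(\pi^2(2j+1)^2)$ sum to one.

Suppose first that $d\le1/4$. By Jensen's inequality and $\sum_{k\ge2}k^{-2}\log k<1$,
\[
4L\le d\sum_jm_j\log\frac1{m_j}=d\Big(\log\frac{\pi^2}4+\frac{16}{\pi^2}\sum_{k\ge3\text{ odd}}\frac{\log k}{k^2}\Big)<2.6\,d .
\]
Hence $\theta<0.7d$ and $b_1<1.7d$, and so $\phi_2\ge0.499\,d-1.69\,d^2>0$.

Now suppose that $d\ge1/4$. The sum $w(\pi)$ decreases with $d$, and at $d=1/2$ it equals $14\zeta(3)/\pi^3>0.54$. Thus $L<0.155$. Using $\theta<1/6$,
\[
\phi_2\ge0.499\,d-\frac1{72}-\frac12(d+0.156)^2 .
\]
The right side is concave in $d$. It exceeds $0.028$ at $d=1/4$ and $0.020$ at $d=1/2$, so it is positive in between.
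\end{proof}

The remaining lags follow from this one. The first half of the next proof is the usual argument for reflection positive processes (compare \citealp{inoue2000}).

\begin{lemma}\label{lem:all}
We have $\phi_k>0$ for every $k\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:cepstrum},
\[
\frac{1+\theta z}{\Psi(z)}=A(z):=\exp\Big(-\int_0^1\frac{z\,\xi(x)}{1-xz}\,dx\Big).
\]
For $\im z>0$ we have $\im(z/(1-xz))>0$, and the integral of $z/(1-xz)$ over $(0,1)$ is $-\log(1-z)$, whose imaginary part is less than $\pi$. Since $0<\xi<1$, it follows that $-\pi<\arg A<0$. So Theorem~\ref{thm:nev} applies to $1-A$. This function is analytic and real on $(-\infty,1)$ and vanishes at zero. Hence $1-A(z)=\sum_{k\ge1}a_kz^k$, where
\[
a_k=b\,\mathbf 1_{\{k=1\}}+\int_{[1,\infty)}\tau^{-k-1}\,d\mu(\tau),\qquad b\ge0 .
\]
In particular the $a_k$ are nonnegative and nonincreasing, and $a_k^2\le a_{k-1}a_{k+1}$ for $k\geq 2$ by the Cauchy--Schwarz inequality.

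Comparing coefficients gives $\phi_1=a_1+\theta>0$, and $\phi_k=a_k-\theta\phi_{k-1}$ for $k\ge2$. By Lemma~\ref{lem:two}, $a_2>\theta\phi_1>\theta a_1$. Log-convexity then gives $a_{k+1}>\theta a_k>0$ for all $k\ge1$. If $k\ge2$ and $\phi_{k-1}>0$, then $\phi_k<a_k$, and so
\[
\phi_{k+1}=a_{k+1}-\theta\phi_k>a_{k+1}-\theta a_k>0 .
\]
The result follows by induction from $\phi_1>0$ and $\phi_2>0$.
\end{proof}

\subsection{The finite past}

Positivity passes from the infinite past to every finite past. This can be seen in the series of \citet{inoue2006}, but a short direct argument is enough here.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Solving the recursion in \eqref{eq:normal} backwards gives
\[
\phi_{n,j}=\frac{\phi_{n+1,j}+\alpha\,\phi_{n+1,n+1-j}}{1-\alpha^2},\qquad\alpha=\phi_{n+1,n+1}.
\]
So, for any process whose predictor of order $M$ has nonnegative coefficients, $\phi_{n,j}\ge\phi_{M,j}$ whenever $j\le n\le M$.

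Fix $0<r<1$. The polynomials $P_M(z)=1-\sum_{k\le M}\phi_kr^kz^k$ converge to $1/\Psi(rz)$ uniformly on the closed unit disc, so for large $M$ they have no zeros there. The autoregression with spectral density proportional to $|P_M(e^{i\lambda})|^{-2}$ then has the predictor coefficients $\phi_kr^k$ at order $M$. By Lemma~\ref{lem:all}, its $j$th coefficient at any order $n\le M$ is at least $\phi_jr^j$.

Let $M\to\infty$ and then $r\to1$. The outer function $\Psi$ lies in the Hardy space of square integrable functions, so the densities converge in $L^1$ to $|\Psi(e^{i\lambda})|^2=e^{-b_0}f(\lambda)$. The predictor of fixed order $n$ depends continuously on the correlations. Hence, for FGN, $\phi_{n,j}\ge\phi_j>0$. The recursion in \eqref{eq:normal} now gives $\phi_{n+1,j}<\phi_{n,j}$.
\end{proof}

\section{Entropy rate function for Fractional Gaussian Noise}\label{sec:main}

\subsection{Concavity of the prediction error}

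A predictor with positive coefficients performs better when the correlations are multiplied by a factor that grows with the lag. The next lemma makes this precise.

\begin{lemma}\label{lem:compare}
Let $H>1/2$, and let $0\le q_1\le q_2\le\dots\le q_n$. Then
\[
-\sum_{j}\phi_{n,j}\,\rho(j)q_j+\sum_{i<j}\phi_{n,i}\phi_{n,j}\,\rho(j-i)q_{j-i}\le-\sum_{j}\phi_{n,j}^2\,q_j .
\]
\end{lemma}

\begin{proof}
All the $\phi_{n,j}$ and $\rho(k)$ are positive, and $q_{j-i}\le q_j$. So the left side is at most
\[
-\sum_j\phi_{n,j}\,q_j\Big(\rho(j)-\sum_{i<j}\phi_{n,i}\,\rho(j-i)\Big).
\]
By the normal equations, the bracket equals $\sum_{i\ge j}\phi_{n,i}\rho(i-j)\ge\phi_{n,j}$.
\end{proof}

To apply the lemma we differentiate the correlations in $s$. For $1<s<2$ and $k\ge1$,
\begin{equation}\label{eq:triangle}
\rho(k)=\frac12\int_{k-1}^{k+1}(1-|x-k|)\,s(s-1)x^{s-2}\,dx .
\end{equation}
Let $\E_k$ denote the mean under the probability density proportional to this integrand. The likelihood ratio of $\E_{k+1}$ to $\E_k$ is nondecreasing in $x$, so these laws increase stochastically with $k$.

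\begin{theorem}\label{thm:variance}
For every $n\ge1$, the prediction error variance $V_n$ of FGN is strictly concave and strictly decreasing in $H$ on $[1/2,1)$.
\end{theorem}

\begin{proof}
Fix $s\in(1,2)$ and put $q_k=\partial_s^2\rho(k)/\rho(k)$. By \eqref{eq:triangle},
\[
q_k=\E_k\Big[(\log x)^2+\frac{2(2s-1)}{s(s-1)}\log x+\frac2{s(s-1)}\Big].
\]
The bracket is increasing for $x\ge1$, so $2/(s(s-1))\le q_2\le q_3\le\cdots$. At lag one, $\rho(1)=2^{s-1}-1$. The ratio $(s-1)/(1-2^{1-s})$ increases with $s$, so
\[
0<s(s-1)\,q_1=s(\log2)^2\,\frac{s-1}{1-2^{1-s}}\le4(\log2)^2<2 .
\]
Thus the whole sequence $q_k$ is positive and nondecreasing.

Hold the coefficients $\phi_{n,j}$ at their values for $s$, and use them to predict FGN with parameter $s'$ and autocorrelation $\rho_{s'}$. The error variance is
\[
U(s')=1+\sum_j\phi_{n,j}^2-2\sum_j\phi_{n,j}\,\rho_{s'}(j)+2\sum_{i<j}\phi_{n,i}\phi_{n,j}\,\rho_{s'}(j-i).
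\]
Both $U$ and $V_n$ are smooth, and $V_n\le U$ with equality at $s$. By Lemma~\ref{lem:compare},
\[
V_n''(s)\le U''(s)\le-2\sum_j\phi_{n,j}^2\,q_j<0 .
\]
So $V_n$ is strictly concave on $1\le s<2$. It takes its largest value, one, at $s=1$, and is therefore strictly decreasing.
\end{proof}

\subsection{Properties of the entropy function}

We can now join the two ranges of $H$.

\begin{theorem}\label{thm:main}
For FGN with fixed variance:
\begin{enumerate}
\item[(i)] for every $n\ge2$, the block entropy $h_n(H)$ is strictly concave on $(0,1)$;
\item[(ii)] the entropy rate $h_\infty(H)$ is strictly concave on $(0,1)$;
\item[(iii)] these functions, and the conditional entropies $h(X_{n+1}\mid X_n,\dots,X_1)$ for $n\ge1$, are strictly increasing on $(0,1/2]$ and strictly decreasing on $[1/2,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $h_n$ is strictly concave on $(0,1/2]$ by Theorem~\ref{thm:negative}. It is strictly concave on $[1/2,1)$ by \eqref{eq:chain} and Theorem~\ref{thm:variance}, since the logarithm is concave and increasing. It is smooth at $1/2$, so its derivative is strictly decreasing on all of $(0,1)$.

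(ii) As a limit of the functions $h_n/n$, the rate is concave. It has a strict maximum at $1/2$, because $h_\infty\le\frac12\log(2\pi e(1-\rho(1)^2))$. To exclude affine pieces, it is enough to show that $h_\infty$ is real analytic. Since $\log y$ has integral zero, \eqref{eq:f} and \eqref{eq:kolmogorov} give
\[
h_\infty=\frac12\log(2\pi eC)+\frac1{4\pi}\int_{-\pi}^\pi\log w(\lambda)\,d\lambda .
\]
For $0<|\lambda|\le\pi$ we have $4/\pi^2\le m_0\le1$, and $m_j\le j^{-2}$ for $j\ne0$. So $w$ is holomorphic in $d$ on $\re d>-1/2$, with local bounds that are uniform in $\lambda$. For real $d$ it is at least $(4/\pi^2)^{1+d}$. Hence $\log w$ is holomorphic and bounded on a complex neighbourhood of each $d\in(-1/2,1/2)$, uniformly in $\lambda$, and its integral is analytic.

(iii) For $h_n$ and $h_\infty$ this follows from strict concavity and the position of the maximum. For the conditional entropies it is Theorem~\ref{thm:negative}(ii) together with Theorem~\ref{thm:variance}.
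\end{proof}

\begin{corollary}
The entropy rate of unit variance FGN tends to $\frac12\log(\pi e)$ as $H\to0$, and to $-\infty$ as $H\to1$. Each value strictly between $\frac12\log(\pi e)$ and $\frac12\log(2\pi e)$ is taken at exactly two Hurst parameters. Each value at most $\frac12\log(\pi e)$ is taken at exactly one, which exceeds $1/2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:negative}(ii), $h_\infty\ge\frac12\log(\pi e)$ for $H\le1/2$. Equal weights on $n+1$ points in \eqref{eq:Q} give $\limsup_{H\to0}V_n\le\frac12(1+\frac1{n+1})$. Since $h_\infty\le\frac12\log(2\pi eV_n)$ for every $n$, the first limit follows. The second holds because $\rho(1)\to1$. The rest follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
\citet{feutrill2021} describe a pole at $H=0$ as well. That pole is present in their low frequency approximation, but not in the exact entropy rate. A finite lower bound for the exact rate was given by \citet{malyarenko2023}.
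\end{remark}

\section{Maximum entropy and the comparison with ARFIMA(0,d,0)}\label{sec:arfima}

Burg's theorem maximises entropy when finitely many correlations are fixed (see \citealp{choi1984}). The sign properties found above give versions in which the constraints are inequalities, saying that the dependence is at least as strong as that of the model. The role of nonpositive inverse covariances in case (ii) is familiar from \citet{lauritzen2019}.

\begin{theorem}\label{thm:maxent}
Let $Z$ be a stationary process, not necessarily Gaussian, with mean zero, variance one and joint densities. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $Y$ is FGN or ARFIMA(0,d,0) with $H<1/2$, and $v_Z(k)\le v_Y(k)$ for all $k$.
\item[(ii)] $Y$ is ARFIMA(0,d,0) with $H>1/2$, and $\rho_Z(k)\ge\rho_Y(k)$ for all $k$.
\item[(iii)] $Y$ is FGN with $H>1/2$, and $\rho_Z(k)/\rho_Y(k)$ is nondecreasing in $k\ge0$.
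\end{enumerate}
Then $h(Z_1,\dots,Z_n)\le h(Y_1,\dots,Y_n)$ for every $n$. In cases (i) and (ii), equality holds only if the two blocks have the same law.
\end{theorem}

\begin{proof}
Let $K_Y$ and $K_Z$ be the covariance matrices of the blocks, and let $\mathrm{KL}$ be the relative entropy of the block of $Z$ with respect to that of $Y$. Then
\[
h(Y_1,\dots,Y_n)-h(Z_1,\dots,Z_n)=\mathrm{KL}+\tfrac12\tr\big(K_Y^{-1}(K_Y-K_Z)\big).
\]
In case (i) the trace equals $\sum_{i<j}c_{ij}(v_Y(j-i)-v_Z(j-i))$. In case (ii) it equals $\sum_{i\ne j}(K_Y^{-1})_{ij}(\rho_Y(i-j)-\rho_Z(i-j))$. Both are nonnegative by Lemma~\ref{lem:resistive}.

In case (iii), apply Lemma~\ref{lem:compare} with $q_k=\rho_Z(k)/\rho_Y(k)-1$. It shows that the FGN predictor of order $m$, applied to $Z$, has error variance at most $V_m$. The errors of orders $0,\dots,n-1$ are a linear image of $(Z_1,\dots,Z_n)$ with determinant one. Their joint entropy is at most $\sum_{m<n}\frac12\log(2\pi eV_m)=h_n$.
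\end{proof}

We now check that FGN satisfies the constraints belonging to ARFIMA.

\begin{theorem}\label{thm:compare}
Let $H\ne1/2$. At equal variance, ARFIMA(0,d,0) with $d=H-1/2$ has strictly larger block entropy than FGN for every $n\ge2$, and a strictly larger entropy rate.
\end{theorem}

\begin{proof}
For $k\ge1$, the binomial series gives
\begin{align*}
(k-d)D(k)-(k+d)D(k-1)&=2\sum_{m\ge1}\Big[\binom s{2m}-d\binom s{2m-1}\Big]k^{s+1-2m}\\
&=-(s+1)\sum_{m\ge2}\frac{m-1}m\binom s{2m-1}k^{s+1-2m}.
\end{align*}
The series converge absolutely, even at $k=1$, because $s>0$. For $m\ge2$ the coefficient $\binom s{2m-1}$ has the sign of $-d$. So, by \eqref{eq:D},
\[
\frac{D(k)}{D(k-1)}-\frac{D_A(k)}{D_A(k-1)}\quad\text{has the sign of }d .
\]
Also $D(0)=D_A(0)=1$. If $d<0$, then $D(k)<D_A(k)$ for $k\ge1$, and so $v(k)<v_A(k)$ for $k\ge2$. If $d>0$, then $D\ge D_A$ and both ratios exceed one. Since $2\rho(k)=D(k-1)\big(D(k)/D(k-1)-1\big)$, it follows that $\rho(k)>\rho_A(k)$ for $k\ge1$. Cases (i) and (ii) of Theorem~\ref{thm:maxent} now give the strict inequality for blocks.

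For the rates, use \eqref{eq:kappa} with $a=1+d$ or $a=d$. By Tonelli's theorem,
\[
\frac{\sigma_\epsilon^2}{2\pi}\int_{-\pi}^\pi\frac{f}{f_A}\,d\lambda=
\begin{cases}
\sum_{k\ge1}\kappa_k\,v(k),&d<0,\\[2pt]
\sum_{k\ge1}2\kappa_k\,(1-\rho(k)),&d>0.
\end{cases}
\]
With $v_A$ and $\rho_A$ in place of $v$ and $\rho$, the right side equals $\sigma_\epsilon^2$. So $f/f_A$ has mean less than one. By Jensen's inequality $\log(f/f_A)$ has negative mean, and \eqref{eq:kolmogorov} completes the proof.
\end{proof}

\section{Coding quantities for Long Range Dependent Fractional Gaussian Noise}\label{sec:coding}

Entropy depends only on the product of the covariance eigenvalues. Capacity and distortion depend on how the eigenvalues are spread. In the LRD range the whole spectrum is ordered, even when some samples are missing. Recall that one vector is majorised by another if it is an average of permutations of the other.

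\begin{theorem}\label{thm:major}
Let $1/2\le H<H'<1$, and let $K_H$ be the covariance matrix of FGN at any fixed finite set of integer times. The eigenvalues of $K_H$ are majorised by those of $K_{H'}$.
\end{theorem}

\begin{proof}
By continuity we may assume that $H>1/2$. For $1<s<2$, put $\eta(k)=\partial_s\log\rho(k)$. We claim that $\eta$ is concave on $k\ge0$. We have $\eta(0)=0$, and by \eqref{eq:triangle},
\[
\eta(k)=c+\E_k\log x\quad(k\ge1),\qquad c=\frac1s+\frac1{s-1}.
\]
The weight $x^{s-2}$ is decreasing, so $\E_kx\le k$, and hence $\eta(k)\le c+\log k$.

For $k\ge2$, let $I(p)=\int_{k-1}^{k+1}(1-|x-k|)x^{-p}\,dx$. This function of $p$ is log-convex. Jensen's inequality gives $I(1)\ge1/k$, and the inequality between the logarithmic and geometric means gives
\[
I(2)=\log\frac{k^2}{k^2-1}\le\frac1{k\sqrt{k^2-1}} .
\]
Therefore $\E_kx^{-1}=I(3-s)/I(2-s)\le I(2)/I(1)\le(k^2-1)^{-1/2}$. It follows that
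\[
2\eta(k)\ge2c-2\log\E_kx^{-1}\ge2c+\log(k^2-1)\ge\eta(k-1)+\eta(k+1).
\]
For $k=1$, the inequality $z/(1-e^{-z})\ge1+z/2$ gives
\[
2\eta(1)=\frac{2\log2}{1-2^{1-s}}\ge\frac2{s-1}+\log2\ge c+\log2\ge\eta(0)+\eta(2).
\]
This proves the claim.

Now let $r(k)$ be the ratio of the autocorrelation at $H$ to that at $H'$. Then $r(k)=\exp(-\int_{2H}^{2H'}\eta(k)\,ds)$ is convex on $k\ge0$, equals one at zero, and tends to zero. By P\'olya's criterion, the even extension of such a sequence is positive definite. So $r(|k|)=\E e^{ik\Theta}$ for some random angle $\Theta$. Let $W$ be the diagonal unitary matrix with entries $e^{ik\Theta}$ at the sampling times. Then $K_H=\E[WK_{H'}W^*]$. The sum of the $m$ largest eigenvalues is a convex, unitarily invariant function of a Hermitian matrix, so it is no larger for $K_H$ than for $K_{H'}$. The traces are equal, and these conditions characterise majorisation.
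\end{proof}

\begin{corollary}
Fix the block length and the variance, and let $H$ increase in $[1/2,1)$. The information capacity of the power-constrained channel with additive FGN, without feedback, is nondecreasing. The mean square distortion--rate function of FGN is nonincreasing.
\end{corollary}

\begin{proof}
Let $\nu_1,\dots,\nu_n$ be the eigenvalues. At power $P$ and rate $R$, the two quantities are \citep[Chapters 9 and 10]{cover2006}
\[
\max_{P_i\ge0,\ \sum P_i=nP}\ \frac1{2n}\sum_i\log\Big(1+\frac{P_i}{\nu_i}\Big),\qquad
\min_{R_i\ge0,\ \sum R_i=nR}\ \frac1n\sum_i\nu_ie^{-2R_i}.
\]
Both are symmetric in $\nu$. The first is convex and the second is concave, so Theorem~\ref{thm:major} applies.
\end{proof}

\section{Conclusion}

The Hurst parameter does order FGN by predictability on each side of $1/2$, at every block length and in the limit. At fixed variance, the block entropies for $n\ge2$ and the entropy rate are strictly concave in $H$, and they lie below those of ARFIMA(0,d,0) except at white noise. On each side the reason is a positivity property: of conductances when $H<1/2$, and of prediction coefficients when $H>1/2$.

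The two arguments do not have the same reach. We have proved concavity for unequally spaced sampling times only when $H\le1/2$. We have proved concavity of the individual conditional entropies, and the ordering of the eigenvalues, only when $H\ge1/2$. We do not know whether these three statements hold on the other side.

\end{document}
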